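# RESOLVENT AND LOG-DETERMINANT OF COVARIANCE MATRICES POOLED OVER MANY SAMPLES WITH DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Our aim is to determine when the resolvent $H=(I+tS)^{-1}$ of a pooled sample covariance matrix obeys a deterministic equation, and how large the error is. For two populations, Serdobolskii [1, Chapter 3] showed that $\mathbf E H$ differs from $(I+t_1s_1\Sigma_1+t_2s_2\Sigma_2)^{-1}$ by $O(\sqrt{\gamma+1/N})$. There all $N$ observations are independent, their fourth moments are bounded, and $\gamma$ bounds the variance of quadratic forms.

We pool any number of independent samples, assume only second moments, and allow **arbitrary dependence inside each sample**. We bound the error in the expected log-determinant **from above and from below by the same explicit quantity**. It is the sum of a one-sample term $\gamma_0$ and an overlap $\kappa$ of pairs of samples. A corrected equation removes $\gamma_0$. The two bounds agree up to constants depending on $t\|\mathbf ES\|$, a logarithm, and an additive term. The logarithm is absent for bounded Gram matrices and unavoidable in general. The additive term vanishes if the covariance matrices are bounded and every sample has size $o(N)$. In that case we obtain **necessary and sufficient conditions** for both resolvent formulas. The estimate of [1] is recovered as a special case.

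Later work on independent observations uses concentration of quadratic forms as a sufficient condition [2, 3]. Louart [4] gives finite-dimensional upper bounds for arbitrary covariance matrices, and local laws are proved in [5, 6]. Boedihardjo [7] obtains compound free Poisson limits. The closest necessary and sufficient condition that we know is Yaskov's [8]. It concerns independent, identically distributed isotropic vectors and involves the random resolvent itself. For dependent observations there are upper bounds in linear models [9] and block comparison bounds [10]. We know of no earlier two-sided estimate or criterion under arbitrary dependence inside samples. Our results concern real $t>0$ and do not replace local laws.

The proof combines a Poisson interpolation of the kind used for spin glasses [11, 12] with motion along characteristics [13, 14]. The corrected equation is that of an operator-valued compound free Poisson law [15]. The overlap $\kappa$ is a crossing moment, related to the alignment parameter of [16, 17]. That parameter contains a supremum over inserted matrices. The main new step here, Lemma 2, shows that for positive summands no supremum is needed.

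## Problem Setting

Let $X_1,\dots,X_k$ be independent real random matrices, $X_\nu$ being of size $n\times N_\nu$. The columns of $X_\nu$ form the $\nu$th sample. Each of them has the finite second moment matrix $\mathbf E\,\mathbf x\mathbf x^T=\Sigma_\nu$, and their joint law is arbitrary. Independent observations may be counted as samples of size one. Put $N=\sum N_\nu$, $L=\max N_\nu$, and, for $t>0$,

$$S=N^{-1}\sum_\nu X_\nu X_\nu^T,\qquad A_\nu=tN^{-1}X_\nu X_\nu^T,\qquad t_\nu=tN_\nu/N .$$

We study

$$H=(I+tS)^{-1},\qquad h(t)=n^{-1}\mathbf E\operatorname{tr}H,\qquad \varphi(t)=n^{-1}\mathbf E\ln\det(I+tS).$$

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_p$ for Schatten norms. Matrix inequalities refer to quadratic forms, and $\operatorname{tr}(XY)^2$ means $\operatorname{tr}(XYXY)$. Denote

$$\tau=t\|\mathbf ES\|,\qquad \theta=1+\tau,\qquad \varepsilon=\sum_\nu\|\mathbf EA_\nu\|^2. \tag{1}$$

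For bounded $\|\Sigma_\nu\|$ we have $\varepsilon=O(L/N)$. The letter $c$ denotes positive constants depending only on an upper bound for $\tau$. They may grow exponentially in a power of $\tau$.

A non-random symmetric matrix $Q$ is called *admissible* if $\theta^{-1}I\le Q\le I$. For positive definite $Q$ define

$$B_\nu=Q^{1/2}A_\nu Q^{1/2},\qquad P_\nu=B_\nu(I+B_\nu)^{-1},\qquad \Omega=Q-I+\sum_\nu\mathbf EP_\nu,$$

$$\Phi(Q)=n^{-1}\Big[\operatorname{tr}(Q-I)-\ln\det Q+\sum_\nu\mathbf E\ln\det(I+B_\nu)\Big], \tag{2}$$

$$\kappa(Q)=n^{-1}\sum_{\nu,\mu}\mathbf E\operatorname{tr}(P_\nu P'_\mu)^2,\qquad \delta=\kappa(Q)+n^{-1}\|\Omega\|_2^2, \tag{3}$$

where $(P'_\mu)$ is an independent copy of $(P_\mu)$. For $X,Y\ge0$ the value $\operatorname{tr}(XY)^2=\|Y^{1/2}XY^{1/2}\|_2^2$ is non-negative and non-decreasing in each argument.

Finally, let $\Lambda=\max_\nu\operatorname{ess\,sup}\|A_\nu\|\le\infty$, and put

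$$\ell(x)=x\ln\big(3+\min(\Lambda,1/x)\big),\quad \ell(0)=0,\qquad \psi(z)=z-\ln(1+z).$$

## Resolvents of Poisson Sums of Gram Matrices

Replace each $A_\nu$ by the sum of a Poisson number, with mean one, of its independent copies, independently for different $\nu$. Let $\tilde H$ and $\tilde\varphi$ be the resulting analogues of $H$ and $\varphi$.

**LEMMA 1.** $\ \|\mathbf EH-\mathbf E\tilde H\|\le5\varepsilon$ *and* $0\le\varphi-\tilde\varphi\le\varepsilon/2$.

*Proof.* We make the replacements one at a time. Let $g(m)$ be the expected resolvent, or log-determinant, when $m$ copies of $A_\nu$ are present. We have

$$g(m)=g(0)+m\,(g(1)-g(0))+\sum_{j=0}^{m-2}(m-1-j)\,[g(j+2)-2g(j+1)+g(j)].$$

Hence one replacement adds a combination of second differences with non-negative weights of total $1/2$.

To estimate a second difference, condition on all summands except the last two copies. Let $W\ge I$ be the identity plus the fixed summands. After multiplying by $W^{-1/2}$ on both sides, it suffices to treat $W=I$ and independent copies $A,A'\ge0$ with $\|\mathbf EA\|\le\alpha=\|\mathbf EA_\nu\|$.

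Put $P=A(I+A)^{-1}$, $P'=A'(I+A')^{-1}$, $G=(I+A+A')^{-1}$ and $R=A'P+AP'$. Then $(I+A+A')(I-P-P')=I-R$. The second difference of the resolvent is therefore the expectation of

$$G-(I-P-P')=GR=(I-P-P')R+R^TGR .$$

The matrices $P$, $P^2$ and $PA$ lie between $0$ and $A$. By independence, each of the six terms of $(I-P-P')R$ has an expectation of norm at most $\alpha^2$. Also $0\le R^TGR\le2PA'P+2P'AP'$. So the second difference has norm at most $10\alpha^2$.

For the log-determinant the second difference equals

$$-\mathbf E\int_0^1\operatorname{tr}A'\big[(I+uA')^{-1}-(I+uA'+A)^{-1}\big]\,du .$$

The bracket lies between $0$ and $(I+uA')^{-1}A(I+uA')^{-1}$. Thus this value lies between $-\mathbf E\operatorname{tr}AA'\ge-n\alpha^2$ and $0$. Summation over $\nu$ proves the lemma. □

Fix an admissible $Q$. For a function $f$ of a matrix $B\ge0$ write $\langle f\rangle=\sum_\nu\mathbf Ef(B_\nu)$, all other arguments being held fixed, and put $P=B(I+B)^{-1}$. This is an integral with respect to a measure of mass $k$, and

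$$\langle P\rangle\le\langle B\rangle\le\tau I .$$

The symbols $\langle\cdot\rangle_1$, $\langle\cdot\rangle_2$, $\langle\cdot\rangle_{12}$ denote the same integration in further variables, which carry the subscripts 1 and 2.

Let matrices $B$ arrive during the time $0\le r\le1$ as a Poisson process with this intensity measure. Define

$$G_r=\Big(I-r(I-Q)+\sum_{\text{arrivals up to }r}B\Big)^{-1},\qquad D_r=G_r-I .$$

Then $G_0=I$ and $0<G_r\le\theta I$. At $r=1$ the matrix $Q^{1/2}G_rQ^{1/2}$ is distributed as $\tilde H$. We usually omit $r$. An arrival changes $G$ into $G-J$, where

$$J=GTG,\qquad T=P^{1/2}(I+Z)^{-1}P^{1/2},\qquad Z=P^{1/2}DP^{1/2}.$$

This is the Woodbury identity, because

$$I+Z=(I+B)^{-1/2}(I+B^{1/2}GB^{1/2})(I+B)^{-1/2}. \tag{4}$$

In particular,

$$(I+B)^{-1}\le I+Z\le\theta I,\qquad \theta^{-1}P\le T\le B,\qquad 0\le J\le G. \tag{5}$$

Between arrivals $dG/dr=G(I-Q)G$, so the mean velocity of $G$ is

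$$\Delta=G(I-Q)G-\langle J\rangle=G\langle P-T\rangle G-G\Omega G,\qquad\|\Delta\|\le c. \tag{6}$$

For smooth $f$, Dynkin's formula reads $\mathbf Ef(G_r)=f(I)+\int_0^r\mathbf E\,\mathcal Lf(G_u)\,du$, where

$$\mathcal Lf(G)=df(G)[\Delta]+\big\langle f(G-J)-f(G)+df(G)[J]\big\rangle . \tag{7}$$

It applies to every $f$ used below: the jump rate is finite, the derivative of $f(G_r)$ between arrivals is bounded, and its jumps are $O(1+\operatorname{tr}B)$.

For symmetric $W$ define

$$V(W)=\big\langle\|P^{1/2}WP^{1/2}\|_2^2\big\rangle,\qquad K(W)=\big\langle\|P_1^{1/2}WP_2^{1/2}\|_4^4\big\rangle_{12}=\langle V(WP_2W)\rangle_2 .$$

The functions $V^{1/2}$ and $K^{1/4}$ are seminorms, and $K(I)=n\kappa(Q)$.

**LEMMA 2.** *If $0\le r\le1$, then:*

$1^o\quad \|\Delta+G\Omega G\|_2^2\le c\,V(D)$;

$2^o\quad \mathbf E\,[V(D_r)+K(D_r)]\le c\,r\,n\delta$;

$3^o\quad \|\mathbf ED_r^2\|\le c\,r$.

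*Proof.* For symmetric $W$ and $U=U(B)$ we have

$$V(W)\le\tau\|W\|_2^2,\qquad K(W)\le\tau^2\|W\|^2\|W\|_2^2,\qquad \|\langle P^{1/2}UP^{1/2}\rangle\|_2^2\le\tau\langle\|U\|_2^2\rangle. \tag{8}$$

The first inequality follows from $\operatorname{tr}(PW)^2\le\operatorname{tr}PW^2$. The second follows from the first and $\|WP_2W\|_2^2\le\|W\|^2\operatorname{tr}P_2W^2$. The third follows from the first by duality, since $\operatorname{tr}W\langle P^{1/2}UP^{1/2}\rangle\le V(W)^{1/2}\langle\|U\|_2^2\rangle^{1/2}$.

Denote $v=V(D)=\langle\|Z\|_2^2\rangle$ and $w=v+K(D)+n\delta$. Then $K(G)\le8K(D)+8K(I)\le8w$.

We first separate the large eigenvalues of $(I+Z)^{-1}$. Let $U$ equal $(I+Z)^{-1}$ on the spectral subspace where $Z\ge-1/2$, and zero on its complement. Then $0\le U\le2I$ and $\|I-U\|_2\le2\|Z\|_2$. Put

$$J_+=GP^{1/2}UP^{1/2}G,\qquad J_-=J-J_+ .$$

We have $0\le J_-\le J$, and the rank of $J_-$ is at most $4\|Z\|_2^2$. By (5),

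$$0\le J_+\le2GPG,\qquad\|J_-\|\le\theta,\qquad\|\langle J_-\rangle\|\le\theta^2\tau,\qquad\langle\operatorname{tr}J_-\rangle\le4\theta v. \tag{9}$$

Now $\Delta+G\Omega G=G\langle P^{1/2}(I-U)P^{1/2}\rangle G-\langle J_-\rangle$. Apply (8) to the first term. To the second apply (9) and the inequality $\|W\|_2^2\le\|W\|\operatorname{tr}W$ for $W\ge0$. This gives statement 1, and hence $\|\Delta\|_2^2\le cw$.

Since $V$ is a quadratic form, (7)–(9) give

$$\mathcal LV(D)\le2\sqrt{vV(\Delta)}+\langle V(J)\rangle\le cw+8K(G)+2\tau\langle\|J_-\|_2^2\rangle\le cw. \tag{10}$$

To estimate $\mathcal LK(D)$, we show that

$$\big\langle\|\langle JP_2J\rangle\|_2^2\big\rangle_2+\big\langle\langle\|JP_2J\|_2^2\rangle\big\rangle_2\le cw. \tag{11}$$

As $0\le JP_2J\le2J_+P_2J_++2J_-P_2J_-$, we may treat $J_+$ and $J_-$ separately. We have

$$J_+P_2J_+=GP^{1/2}\tilde UP^{1/2}G,\qquad\tilde U=UP^{1/2}GP_2GP^{1/2}U,\qquad\big\langle\langle\|\tilde U\|_2^2\rangle\big\rangle_2\le16K(G).$$

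Thus $J_+$ contributes at most $cK(G)$ to the second term of (11). By the last inequality in (8), the same holds for the first term. Further, $J_-P_2J_-\le\theta J_-$, so this matrix and $\langle J_-P_2J_-\rangle$ have norms at most $c$. The contribution of $J_-$ to either term is therefore at most

$$c\,\big\langle\langle\operatorname{tr}J_-P_2J_-\rangle\big\rangle_2\le c\,\tau\theta\langle\operatorname{tr}J_-\rangle\le cv .$$

This proves (11).

Put $\xi=P_1^{1/2}DP_2^{1/2}$ and $\eta=P_1^{1/2}JP_2^{1/2}$. Expanding the square of $(\xi-\eta)(\xi-\eta)^T$, we find

$$\begin{aligned}\|\xi-\eta\|_4^4-\|\xi\|_4^4+4\operatorname{tr}\xi\xi^T\xi\eta^T&=2\operatorname{tr}\xi\xi^T\eta\eta^T+\|\eta\eta^T-\xi\eta^T-\eta\xi^T\|_2^2\\&\le2\operatorname{tr}\xi\xi^T\eta\eta^T+8\operatorname{tr}\xi^T\xi\,\eta^T\eta+2\|\eta\eta^T\|_2^2 .\end{aligned}$$

Integrate first over the arriving matrix, on which $\xi$ does not depend. The result is at most

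$$5\|\xi\|_4^4+\|\langle\eta\eta^T\rangle\|_2^2+4\|\langle\eta^T\eta\rangle\|_2^2+2\langle\|\eta\eta^T\|_2^2\rangle .$$

Here $\eta\eta^T=P_1^{1/2}JP_2JP_1^{1/2}$, and $\eta^T\eta$ has the same form with 1 and 2 exchanged. Now integrate in the variables 1 and 2. By the first inequality in (8) and by (11), the second term of (7) for $f(G)=K(G-I)$ is at most $cw$. By Hölder's inequality and (8), the first term is at most

$$4K(D)^{3/4}K(\Delta)^{1/4}\le3K(D)+K(\Delta)\le cw .$$

Together with (10), this gives $\mathcal Lw\le cw$. At $r=0$ we have $w=n\delta$. Gronwall's inequality yields $\mathbf Ew\le e^{cr}n\delta$, which proves statement 2.

Finally, $\mathcal LD^2=D\Delta+\Delta D+\langle J^2\rangle$ has norm at most $c$. This proves statement 3. □

## Spectral Functions of Pooled Matrices with Dependent Observations

**THEOREM 1.** *If $t>0$ and $Q$ is admissible, then:*

$1^o\quad c^{-1}\delta-\varepsilon/2\le\Phi(Q)-\varphi(t)\le c\,\ell(\delta)$;

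$2^o\quad n^{-1}\|\mathbf EH-Q\|_2^2\le c\,(\delta+\varepsilon^2)$;

$3^o\quad \|\mathbf EH-Q\|\le c\,(\|\Omega\|+\sqrt{an\delta}+\varepsilon)$, *provided that* $a=\sup_{|\mathbf e|=1}\sum_\nu\mathbf E(\mathbf e^TA_\nu\mathbf e)^2$ *is finite*;

$4^o\quad \operatorname{var}(n^{-1}\operatorname{tr}H)\le\theta^2\sqrt{\kappa(Q)}$.

*Proof.* Define

$$F(G)=\operatorname{tr}(I-Q)D-\langle\ln\det(I+Z)\rangle=\langle\operatorname{tr}\psi(Z)\rangle-\operatorname{tr}\Omega D .$$

By (4), $\mathcal L(-\ln\det G)=\operatorname{tr}(Q-I)+\langle\ln\det(I+B)\rangle-F(G)$. Since $F(I)=0$, two applications of Dynkin's formula give the identity

$$n\,(\Phi(Q)-\tilde\varphi)=\int_0^1\mathbf EF(G_r)\,dr=\int_0^1(1-r)\,\mathbf E\,\mathcal LF(G_r)\,dr. \tag{12}$$

Also $\mathbf ED_r=\int_0^r\mathbf E\Delta\,du$, and so Lemma 2 gives

$$\|\mathbf ED_r\|_2^2\le cn\delta. \tag{13}$$

Statement 2 follows from (13) with $r=1$ and Lemma 1.

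We estimate (12) from above. By (13), $|\operatorname{tr}\Omega\,\mathbf ED|\le cn\delta$. For $z\ge-1/2$ we have $\psi(z)\le z^2$. If $z<-1/2$ is an eigenvalue of $Z$ with unit eigenvector $\mathbf u$, then by (5)

$$\psi(z)\le-\ln(1+z)\le\ln(1+\mathbf u^TB\mathbf u)\le\ln\big(1+\min(\Lambda,1/\delta)\big)+\delta\,\mathbf u^TB\mathbf u .$$

There are at most $4\|Z\|_2^2$ such eigenvalues. Consequently

$$\langle\operatorname{tr}\psi(Z)\rangle\le V(D)\big[1+4\ln(1+\min(\Lambda,1/\delta))\big]+\tau n\delta .$$

By Lemma 2, $\Phi(Q)-\tilde\varphi\le c\,\ell(\delta)$. If $\delta=0$, then $V(D)=0$ and $F=0$ almost surely, so this bound still holds.

Next we estimate (12) from below. The gradient of $F$ is $I-Q-\langle T\rangle=G^{-1}\Delta G^{-1}$. Replacing $G$ by $G-J$ adds $\ln\det(I-T_1^{1/2}JT_1^{1/2})$ to $\ln\det(I+Z_1)$. Hence

$$\mathcal LF=\operatorname{tr}(G^{-1}\Delta)^2+\big\langle\langle\operatorname{tr}\psi(-T_1^{1/2}JT_1^{1/2})\rangle\big\rangle_1 .$$

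We have $\psi(-x)\ge x^2/2$ for $0\le x<1$. By (5), $T_1\ge P_1/\theta$ and $J\ge GPG/\theta$. It follows that

$$\mathcal LF\ge\theta^{-2}\|\Delta\|_2^2+\tfrac12\theta^{-4}K(G)\ge0. \tag{14}$$

On the other hand, $K(I)\le8K(G)+8K(D)$ and

$$\Omega=-\Delta+(\Delta+G\Omega G)-(D\Omega G+\Omega D).$$

By (14) and statement 1 of Lemma 2,

$$n\delta=K(I)+\|\Omega\|_2^2\le c\,\big[\mathcal LF+V(D)+K(D)+\operatorname{tr}\Omega^2D^2\big].$$

Take expectations and use the other two statements of Lemma 2. We obtain $n\delta\le c_1\mathbf E\,\mathcal LF(G_r)+c_1rn\delta$ with a constant $c_1\ge1$. Thus $\mathbf E\,\mathcal LF(G_r)\ge n\delta/(2c_1)$ for $r\le1/(2c_1)$. For the remaining $r$ we use (14). Now (12) gives $\Phi(Q)-\tilde\varphi\ge\delta/(8c_1^2)$. Lemma 1 completes the proof of statement 1.

Further, $P-T=P^{1/2}Z(I+Z)^{-1}P^{1/2}$, so that $\pm(P-T)\le\|Z\|T\le\|Z\|_2B$. By (6) and the Schwarz inequality,

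$$\|\Delta\|\le\theta^2\big(\|\Omega\|+\sqrt{aV(D)}\big).$$

We integrate the expectation over $r$ and apply Lemmas 2 and 1. This proves statement 3.

Let $H^\nu$ be the resolvent with $A_\nu$ omitted, and let $p(x)=x/(1+x)$. Since $H^\nu\le I\le\theta Q$,

$$0\le\operatorname{tr}(H^\nu-H)\le\operatorname{tr}p(A_\nu^{1/2}H^\nu A_\nu^{1/2})\le\theta\operatorname{tr}P_\nu .$$

The Efron–Stein inequality gives $\operatorname{var}\operatorname{tr}H\le\theta^2\operatorname{tr}\langle P\otimes P\rangle\le\theta^2n\|\langle P\otimes P\rangle\|_2$. The square of the last norm is $\langle(\operatorname{tr}P_1P_2)^2\rangle_{12}\le nK(I)=n^2\kappa(Q)$. This proves statement 4. □

We apply Theorem 1 to two matrices. The first is the solution $Q_0$ of the classical equation

$$Q^{-1}=I+\sum_\nu t_\nu s_\nu\Sigma_\nu,\qquad s_\nu=(1+tN^{-1}\operatorname{tr}\Sigma_\nu Q)^{-1}, \tag{15}$$

which is the self-consistent form of the formula in [1]. The second is the solution $Q_*$ of the corrected equation $\Omega=0$, that is,

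$$Q^{-1}=I+\sum_\nu\mathbf E\,A_\nu(I+QA_\nu)^{-1}. \tag{16}$$

Let $\Phi_0(Q)$ be given by (2) with $\mathbf E\ln\det(I+B_\nu)$ replaced by $N_\nu\ln(1+tN^{-1}\operatorname{tr}\Sigma_\nu Q)$. Denote $\varphi_0(t)=\Phi_0(Q_0)$ and $\varphi_*(t)=\Phi(Q_*)$. The subscript $\bullet$ stands for either $0$ or $*$. The next lemma uses standard arguments.

**LEMMA 3.** *Each of (15) and (16) has exactly one positive definite solution. It is admissible, it minimizes $\Phi_0$ or $\Phi$ respectively, and*

$$\varphi_\bullet(t)-\varphi(t)=\int_0^t\big[h(u)-n^{-1}\operatorname{tr}Q_\bullet(u)\big]\frac{du}u. \tag{17}$$

*The integrand is at most $\|\mathbf ES\|$ in absolute value.*

*Proof.* The functions $\Phi_0$ and $\Phi$ tend to infinity when an eigenvalue of $Q$ tends to $0$ or $\infty$. So they attain their minima, and (15), (16) are their stationarity equations. Both equations have the form $Q^{-1}=I+R(Q)$ with $0\le R(Q)\le\tau I$, which gives admissibility.

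The map $R$ is non-increasing, and $R(Q/\lambda)\le\lambda R(Q)$ for $\lambda\ge1$. For two solutions $Q,\hat Q$, take the least $\lambda\ge1$ with $Q^{-1}\le\lambda\hat Q^{-1}$. Then $Q^{-1}\le I+\lambda R(\hat Q)=\lambda\hat Q^{-1}-(\lambda-1)I$, which forces $\lambda=1$. By symmetry $Q=\hat Q$.

Substitute $Q=W/t$. Then $\varphi_\bullet(t)-\ln t$ is the minimum over $W$ of $t^{-1}n^{-1}\operatorname{tr}W$ plus terms free of $t$. It is concave in $1/t$, and $t\varphi_\bullet'(t)=1-n^{-1}\operatorname{tr}Q_\bullet(t)$ almost everywhere. Also $t\varphi'(t)=1-h(t)$. Both $\varphi$ and $\varphi_\bullet$ lie in $[0,\tau]$, while $h$ and $n^{-1}\operatorname{tr}Q_\bullet$ lie in $[1-\tau,1]$. This proves (17) and the last assertion. □

With $s_\nu$ taken at $Q_0$, define

$$\Gamma_\nu=s_\nu\big(I+tN^{-1}X_\nu^TQ_0X_\nu\big),\qquad\gamma_0=n^{-1}\sum_\nu\mathbf E\operatorname{tr}\psi(\Gamma_\nu-I)\ge0,$$

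$$\delta_0=\gamma_0+\kappa(Q_0),\qquad\delta_*=\kappa(Q_*). \tag{18}$$

Each term in (18) involves at most two samples and a single non-random matrix $Q_\bullet$. The following theorem is our main result.

**THEOREM 2.** *Let the samples be independent and have finite second moments. If $t>0$, then for both equations (15) and (16):*

$1^o\quad c^{-1}\delta_\bullet-\varepsilon/2\le\varphi_\bullet(t)-\varphi(t)\le c\,\ell(\delta_\bullet)$;

$2^o\quad n^{-1}\|\mathbf EH-Q_\bullet\|_2^2\le c\,(\delta_\bullet+\varepsilon^2),\qquad\operatorname{var}(n^{-1}\operatorname{tr}H)\le c\sqrt{\delta_\bullet}$.

*Proof.* For $Q_*$ this is Theorem 1 with $\Omega=0$. Let $Q=Q_0$. Since $\mathbf E\operatorname{tr}\Gamma_\nu=N_\nu$, we have

$$\Phi_0(Q_0)-\Phi(Q_0)=-n^{-1}\sum_\nu\mathbf E\ln\det\Gamma_\nu=\gamma_0. \tag{19}$$

Let $\lambda_j$ be the non-zero eigenvalues of $B_\nu$, with orthonormal eigenvectors $\mathbf u_j$. Put $p_j=\lambda_j/(1+\lambda_j)$ and $g_j=s_\nu(1+\lambda_j)$. The $g_j$ are among the eigenvalues of $\Gamma_\nu$. By (15), $I-Q_0=\sum_\nu s_\nu\mathbf EB_\nu$. Therefore

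$$\Omega=\sum_\nu\mathbf E\sum_jp_j(1-g_j)\mathbf u_j\mathbf u_j^T,\qquad\sum_\nu\mathbf E\sum_jp_j(1+g_j)\mathbf u_j\mathbf u_j^T\le2\tau I .$$

For symmetric $W$ we use the Schwarz inequality with the weights $p_j(1+g_j)$. Since $(\mathbf u_j^TW\mathbf u_j)^2\le\mathbf u_j^TW^2\mathbf u_j$ and $(1-g)^2/(1+g)\le2\psi(g-1)$, it gives

$$(\operatorname{tr}W\Omega)^2\le2\tau\|W\|_2^2\sum_\nu\mathbf E\sum_j\frac{(1-g_j)^2}{1+g_j}\le4\tau n\gamma_0\|W\|_2^2 .$$

Thus $\kappa(Q_0)\le\delta\le\kappa(Q_0)+4\tau\gamma_0$. The function $\ell$ is increasing, $\ell(x)\ge x$, and $\ell(bx)\le b\,\ell(x)$ for $b\ge1$. Both statements now follow from (19) and Theorem 1. □

Theorem 1 and the assertions about $Q_*$ use only that the $A_\nu$ are independent, integrable and positive semidefinite. They therefore also hold when each sample is centered at its own mean. Centering within $m$ unions of samples is a perturbation of rank at most $m$, and changes $n^{-1}\operatorname{tr}H$ by at most $m/n$.

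For comparison with [1], introduce its parameters

$$M=\sup_{|\mathbf e|=1}\mathbf E(\mathbf e^T\mathbf x)^4,\qquad\gamma=\sup_{0\le W\le I}\operatorname{var}(\mathbf x^TW\mathbf x/n)/M,\qquad y=n/N,$$

where the suprema are also taken over all observations $\mathbf x$.

**THEOREM 3.** *Let $0<M<\infty$. There is a constant $c'$, depending only on upper bounds for $\sqrt M\,t$ and $y$, such that:*

$1^o$ *under arbitrary dependence inside samples,* $\varepsilon\le c'L/N$, $\ \delta_*\le c'L^2/N$, *and* $\|\mathbf EH-Q_*\|^2\le c'L^3/N$;

$2^o$ *if the observations inside each sample are pairwise independent, then* $\delta_0\le c'(\gamma+L/N)$;

$3^o$ *if $L=1$, then* $\|\mathbf EH-Q_0\|^2\le c'(\gamma+1/N)$.

*Proof.* Note that $\tau\le\sqrt M\,t$. Put $\sigma=\sqrt M\,t/N$, and write $B_\nu=\sum_i\mathbf y_i\mathbf y_i^T$ with $\mathbf y_i=(tQ/N)^{1/2}\mathbf x_i$. Then $\mathbf E\,\mathbf y_i\mathbf y_i^T\le\sigma I$. For non-random $W\ge0$, Minkowski's inequality gives

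$$\mathbf E(\mathbf y_i^TW\mathbf y_i)^2\le\sigma^2(\operatorname{tr}W)^2,\qquad\mathbf E(\operatorname{tr}WB_\nu)^2\le\sigma^2N_\nu^2(\operatorname{tr}W)^2. \tag{20}$$

In the same way, $a$ and $\varepsilon$ are at most $\sigma^2NL$. Using (20) twice, we get

$$n\kappa(Q)\le\sum_{\nu,\mu}\mathbf E(\operatorname{tr}B_\nu B'_\mu)^2\le(\sigma^2NL)^2n^2 .$$

Statement 1 follows from these estimates and statement 3 of Theorem 1.

Under pairwise independence, expand $\operatorname{tr}(B_\nu W)^2=\sum_{i,j}(\mathbf y_i^TW\mathbf y_j)^2$. We find

$$\sum_\nu\mathbf E\operatorname{tr}(B_\nu W)^2\le\sigma^2N\big[(\operatorname{tr}W)^2+L\operatorname{tr}W^2\big].$$

Apply this with $W=B'_\mu$ and then with $W=I$. Together with (20), it gives $n\kappa(Q_0)\le\sigma^4N^2L(2n^2+Ln)$. Further, $\psi(g-1)\le(g-1)^2/g$ and $\Gamma_\nu\ge s_\nu I$. Hence

$$n\gamma_0\le\sum_\nu\Big[\sum_i\operatorname{var}|\mathbf y_i|^2+\sum_{i\ne j}\mathbf E(\mathbf y_i^T\mathbf y_j)^2\Big]\le\sigma^2N(n^2\gamma+Ln).$$

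This proves statement 2.

If $L=1$ and $Q=Q_0$, then

$$\Omega=\sum_i\mathbf E\,\mathbf y_i\mathbf y_i^T\big[(1+|\mathbf y_i|^2)^{-1}-(1+\mathbf E|\mathbf y_i|^2)^{-1}\big].$$

The Schwarz inequality gives $\|\Omega\|\le N\sigma^2n\sqrt\gamma$. Also $an\le Mt^2y$ and $\delta\le\kappa(Q_0)+\|\Omega\|^2$. Statement 3 of Theorem 1 completes the proof. □

Statement 3 has the order obtained in [1]. By statement 1, passing to $Q_*$ removes $\gamma$ from it.

## Criteria for the Limit Spectral Functions

Consider a sequence of problems with $n\to\infty$. The number of samples, their sizes and their laws may depend on $n$, and the ratio $n/N$ is unrestricted. Assume that:

A. $\|\mathbf ES\|$ is bounded.

B. $\sum_\nu(N_\nu/N)^2\|\Sigma_\nu\|^2\to0$.

Both assumptions hold if the $\|\Sigma_\nu\|$ are uniformly bounded and $L=o(N)$.

**THEOREM 4.** *Under assumptions A and B, for either of the equations (15) and (16), the following are equivalent:*

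$1^o\quad n^{-1}\operatorname{tr}\,(H(t)-Q_\bullet(t))\to0$ *in probability for every $t>0$;*

$2^o\quad n^{-1}\|\mathbf EH(t)-Q_\bullet(t)\|_2^2\to0$ *for every $t>0$;*

$3^o\quad\varphi_\bullet(t)-\varphi(t)\to0$ *for every $t>0$;*

$4^o\quad\delta_\bullet(t)\to0$ *for every $t>0$.*

*Proof.* The normalized traces are bounded, so each of statements 1 and 2 implies $h(t)-n^{-1}\operatorname{tr}Q_\bullet(t)\to0$. Statement 3 then follows from (17) by dominated convergence. Under A and B, for fixed $t$ the constants in Theorem 2 are bounded and $\varepsilon\to0$. Its lower bound shows that statement 3 implies statement 4. Its second assertion shows that statement 4 implies statements 1 and 2. □

**Example 1.** Let $\Sigma_\nu=I$, $n/N\to\lambda\in(0,\infty)$ and $L=o(N)$. Put $\Pi_\nu=X_\nu(NI+X_\nu^TX_\nu)^{-1}X_\nu^T$. *The spectral distribution of $S$ converges in probability to the Marchenko–Pastur law if and only if*

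$$N^{-1}\sum_\nu\mathbf E\,\|n^{-1}X_\nu^TX_\nu-I\|_1\to0\qquad\text{and}\qquad n^{-1}\sum_{\nu\ne\mu}\mathbf E\operatorname{tr}(\Pi_\nu\Pi_\mu)^2\to0. \tag{21}$$

Indeed, $Q_0=qI$, where $1/q=1+t/(1+tyq)$. This is the Marchenko–Pastur equation, so the convergence in question is statement 1 of Theorem 4.

The matrix $P_\nu$ lies between $\min(1,tq)\Pi_\nu$ and $\max(1,tq)\Pi_\nu$. The terms with $\mu=\nu$ contribute at most $\varepsilon$ to $\kappa$. Hence the second condition in (21) means $\kappa(Q_0)\to0$.

Next, $\Gamma_\nu-I=(1-s)(n^{-1}X_\nu^TX_\nu-I)$ with $s=(1+tyq)^{-1}$. Let $g$ be chosen uniformly among the $N$ eigenvalues of the matrices $\Gamma_\nu$. Then $g\ge s$ and $\mathbf Eg=1$. The two bounds on $\psi$ used above give

$$\tfrac14(\mathbf E|g-1|)^2\le\mathbf E\psi(g-1)\le s^{-1}\mathbf E|g-1| .$$

So the first condition in (21) means $\gamma_0\to0$.

Conditions (21) do not contain $t$. By Theorem 2, the relation $\varphi_0(t)-\varphi(t)\to0$ at a single $t>0$ therefore already forces the Marchenko–Pastur law. The restriction $L=o(N)$ cannot be dropped: one standard normal sample with $N=n$ obeys the law and violates (21).

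**Example 2.** For bounded $M$ and $y$, Theorems 3 and 4 show that equation (16) is valid under any dependence inside samples of size $o(\sqrt N)$. This order is sharp.

Let $n=d^2$, and take $2d$ samples of size $d$, so that $L=\sqrt{N/2}$. For each sample draw independently a uniform unit vector $\mathbf u$ and a uniform orthonormal basis $\mathbf o_1,\dots,\mathbf o_d$ of $\mathbb R^d$. A sample of the first kind consists of the vectors $d\,\mathbf u\otimes\mathbf o_j$. A sample of the second kind consists of the vectors $d\,\mathbf o_j\otimes\mathbf u$.

All observations have the same isotropic law. Applying $\mathbf E(\mathbf e^T\mathbf u)^4\le3/d^2$ twice gives $M\le9$. Since $X_\nu^TX_\nu=nI$, we have $\gamma_0=0$ and $Q_*=Q_0$. The matrix $3\Pi_\nu$ equals $\mathbf u\mathbf u^T\otimes I$ or $I\otimes\mathbf u\mathbf u^T$.

If all samples are of the first kind, then $\mathbf E\operatorname{tr}(\Pi_\nu\Pi_\mu)^2\le1/(27d)$ for $\nu\ne\mu$, and the Marchenko–Pastur law holds. If there are $d$ samples of each kind, the second sum in (21) is at least $2/81$, and both (15) and (16) fail. In the first design, $K(W)$ is of order $n$ when $W$ exchanges the two tensor factors. So smallness of the overlap uniformly over inserted matrices is not a necessary condition.

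**Example 3.** The logarithm in Theorem 2 cannot be removed. Let $n=1$, and let each $A_\nu$ equal $b$ with probability $1/(kb)$ and $0$ otherwise. Then $\tau=1$ and $\varepsilon=1/k$. As $b\to\infty$, we have $Q_*=1-O(1/b)$, $\delta_*\sim b^{-2}$, and

$$\varphi_*=b^{-1}\ln(1+b)+O(b^{-2}),\qquad\lim_{k\to\infty}\varphi=(1-e^{-1/b})\ln(1+b)+O(b^{-2}).$$

The difference is asymptotic to $\tfrac12b^{-2}\ln b$, which is of order $\delta_*\ln(1/\delta_*)$.
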